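# Blind Beamforming with Arbitrary Objectives: A Nearly Instance-Optimal Sampling Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind beamforming configures an intelligent reflecting surface (IRS) from received-power reports alone. This paper determines its training cost, up to logarithmic factors, for every channel and every objective. Suppose that a fraction $p$ of all configurations meets a performance target, and let $L=\log(1/p)$. Random search needs about $2^L$ samples to meet the target. We show that $O(L\log^2L)$ exact samples suffice for any function of the users' signal-to-noise ratios (SNRs), whatever the channels and the numbers of reflective elements and users. The samples are fixed in advance, and the guarantee is stable under measurement errors for Lipschitz objectives. Conversely, about $L$ feedback bits are needed on every instance, so the scheme nearly matches every adaptive method with quantized feedback, including gradient sampling. For SNR reduction, it is exponentially more efficient than every method that explores uniformly. The main tool is a random codebook that spans only $O(L\log L)$ dimensions, yet meets any given set of density $2^{-L}$ with high probability.

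## I. Introduction

An intelligent reflecting surface (IRS) shapes a wireless link through the phase shifts of its $N$ reflective elements (REs). Blind beamforming [2], [3] chooses these phase shifts from received-power reports. Its main cost is the number of configurations tried, each of which takes one second in the prototype of [4].

Lai, Li, and Shen [1] recently asked whether one can explore better than by uniform sampling. They proposed gradient sampling, which accepts any objective, and observed large gains in SNR enhancement, SNR reduction, and max-min fairness. Their analysis gives stationarity, which leaves open how good a configuration a given number of samples can find.

We show that the answer is governed by one number, the fraction $p=2^{-L}$ of configurations that meet the target:

- We propose *tree sampling*, which meets the target with $O(L\log^2L)$ nonadaptive samples for arbitrary channels and an arbitrary function of the users' SNRs (Theorem 2).
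- This is nearly optimal instance by instance. About $L$ feedback bits are always needed (Proposition 1). Even exact complex observations require $\Omega(L)$ samples in the worst case (Proposition 6).
- For SNR reduction under Rayleigh fading with $T\ll N$ samples, tree sampling gains $\Omega(T/\log^2T)$ dB, while every method based on uniform samples gains $O(\log T)$ dB (Theorem 3).
- With only a scalar reward, a number of samples nearly linear in $L$ still suffices for rational objectives. In contrast, max-min fairness among $U$ users requires $L^{\Theta(U)}$ samples (Theorems 4 and 5).

Earlier guarantees concern particular objectives. Ren et al. [3] show that keeping the best of $T$ uniform samples boosts the SNR by order $N\log T$. They also show that the conditional sample mean (CSM) gives order $N^2$ once $T=\Omega(N^2\log^3N)$, and they suggest a version for general utilities without a guarantee. Xu et al. [4] obtain a minimum SNR of $\Omega(N^2/U)$ under random channel phases, using more than $N^2$ samples. Recent works extract more from random samples, both for enhancement [5] and for interference suppression [6]. Bandit phase retrieval [7] treats a single quadratic reward on the unit ball under stochastic noise. Our bounds do not involve $N$, and so they apply when there are far too few samples to identify the channels.

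The closest ideas to ours are element grouping [8] and its randomized form, the random subcube. The sampling lemma of Amireddy et al. [9, Lemma 2.4] implies that a random subcube of dimension $\mathrm{poly}(1/p)$ meets any given set of density $p$. No analysis can bring random subcubes below dimension $\Omega(L^2)$ (Remark 1), whereas our codebook has dimension $O(L\log L)$. We follow [9] in combining hypercontractivity with a second moment. We also use the mutual covering argument of [10], hypercontractivity of the erasure channel as studied in [11], and the test-set idea of [12]. Offering alternative partitions inside each group is inspired by two-level hashing [13].

*Notation:* Logarithms are binary unless written $\ln$. Constants $c,C>0$ may change between lines. These and the constants in $O(\cdot)$ depend only on the number $K$ of phase shifts, unless stated otherwise. The density of a subset of a finite set is its probability under the uniform distribution, and norms of functions refer to that distribution.

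## II. System Model

Let $K\ge2$, $\zeta=e^{2\pi j/K}$, and $\mathbb G=\{1,\zeta,\ldots,\zeta^{K-1}\}$. A configuration is a vector $x\in\mathbb G^N$. After absorbing the transmit and noise powers into the channels, user $u\in\{1,\ldots,U\}$ has

$$g_u(x)=h_{u,0}+\sum_{n=1}^Nh_{u,n}x_n,\qquad \mathrm{SNR}_u(x)=|g_u(x)|^2 .$$

The channels $h$ are fixed, unknown, and arbitrary. The objective is

$$f(x)=F\big(\mathrm{SNR}_1(x),\ldots,\mathrm{SNR}_U(x)\big),$$

where $F$ is any known real function. The three tasks in [1] are $f=\mathrm{SNR}$, $f=-\mathrm{SNR}$, and $f=\min_u\mathrm{SNR}_u$.

In block $t=1,\ldots,T$, the controller applies $x^t$, and each user reports its SNR with an arbitrary error of magnitude at most $\eta$. The controller then outputs $\hat x$. The case $U=1$, $\eta=0$ is the model of [1], and per-user reports are used in [4]. Section V-C treats a single scalar reward.

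For $X$ uniform on $\mathbb G^N$ and $0<p<1$, define the top-$p$ quantile

$$f_p=\max\{\tau:\mathbb P\{f(X)\ge\tau\}\ge p\}.$$

Thus $\mathbb P\{f(X)\ge f_p\}\ge p>\mathbb P\{f(X)>f_p\}$. Every attainable value of $f$ is such a quantile, and $p=K^{-N}$ gives the global optimum.

## III. A Quantile Perspective of Existing Blind Beamforming Methods

### A. Review of Existing Methods

Random-max sampling (RMS) keeps the best of $T$ uniform samples, so it reaches $f_p$ for $p$ of order $1/T$. CSM uses the same samples and gives each RE the phase with the highest average reward. Gradient sampling draws the phases independently from softmax distributions, which start uniform and are updated after each reward.

For $s\in\mathbb G^N$, let $h^s$ be obtained by replacing each $h_{u,n}$, $n\ge1$, with $s_nh_{u,n}$. This only relabels the phases of each RE, so it preserves all quantiles. Call a method *symmetric* if the objective value it achieves has the same distribution on every $h^s$. With uniform tie-breaking, all three methods above are symmetric.

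### B. A Limit on Every Instance

**Proposition 1.** Fix $h$ and $F$. Run any adaptive, randomized method that receives $J$ feedback bits in total on $h^s$, with $s$ uniform and unknown. For every $\tau$, it achieves a value of at least $\tau$ with probability at most $2^J\,\mathbb P\{f(X)\ge\tau\}$. In particular, it exceeds $f_p$ with probability at most $2^Jp$. For a symmetric method, these bounds hold on $h$ itself.

*Proof:* Fix the internal randomness. The output is then a function of the feedback, so it lies in a fixed list of at most $2^J$ configurations. The value of a fixed $x$ on $h^s$ is $f(s_1x_1,\ldots,s_Nx_N)$, which is distributed as $f(X)$. Apply the union bound. ∎

Hence a target met by a fraction $p$ of the configurations costs at least $\log(1/p)-1$ bits if it is to be reached with probability $1/2$. We next show that this bound is always nearly attainable.

## IV. Proposed Non-Uniform Sampling

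### A. Tree Sampling

We seek a codebook that is as rich as $2^L$ uniform samples but spans few dimensions, so that a few reports determine the SNRs of all its codewords.

A *design* $\mathcal D$ assigns a random codebook in $\mathbb G^I$ to each finite index set $I$. For empty $I$, the set $\mathbb G^I$ is a single point. We use three constructions:

- $\mathcal D_0$ draws $q$ independent uniform *words* from $\mathbb G^I$. Here $q$ is a power of two depending only on $K$, fixed below.
- $\mathrm{Split}(\mathcal D)$ chooses a uniformly random subset $S\subseteq I$, runs $\mathcal D$ independently on $S$ and on $S^c=I\setminus S$, and takes the Cartesian product.
- $\mathrm{Copy}(\mathcal D)$ runs $\mathcal D$ twice independently on $I$ and takes the union.

Let $L=2^m$ with an integer $m\ge16$, and let $w=\lceil\log(5m)\rceil$, so that $2w\le m$. Define

$$\mathcal D_{i+1}=\mathrm{Copy}(\mathrm{Split}(\mathrm{Split}(\mathcal D_i))),\qquad 0\le i<w.$$

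Our codebook $\mathcal C$ is a draw of $\mathrm{Split}^{m-2w}(\mathcal D_w)$ on $\{1,\ldots,N\}$.

Unfolding the recursion gives a tree in which every root-to-leaf path has $m$ split nodes and $w$ copy nodes. A *selection* starts at the root and retains both children of a split node, one child of a copy node, and one word at a leaf. Its $L$ leaves partition the REs. Extending words by zeros, its codeword is the sum of its $L$ words.

The *color* of a leaf is the string in $\{0,1\}^w$ that records the branches taken at the copy nodes on its path from the root. There are $2^w<10\log L$ colors, each with $L$ leaves. The tree therefore contains $O(L\log L)$ words, and their span contains $\mathcal C$.

Take distinct colors $\alpha,\alpha'$ that first differ in position $i$. An $(\alpha,\alpha')$-*selection* is a selection all of whose leaves have one of these colors. It follows the common prefix, branches freely at the $i$th copy level, and then follows $\alpha$ or $\alpha'$ accordingly. A random $(\alpha,\alpha')$-*probe* makes these free choices and the word choices by independent fair bits. One more bit per leaf decides whether its word is multiplied by $\zeta$. Every probe belongs to $\mathbb G^N$.

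**Algorithm 1: Tree Sampling**

1. Draw the tree and its codebook $\mathcal C$.
2. For each pair of distinct colors, apply $CL$ independent random probes and collect the reports.
3. For each user, find any channel whose SNRs match that user's reports within $\eta$.
4. Output a codeword $\hat x\in\mathcal C$ that maximizes the objective under these fitted channels.

Step 2 uses $O(L\log^2L)$ samples, which depend on neither $F$ nor the reports.

**Remark 1.** A random subcube assigns the REs at random to $k$ groups, gives each RE a random offset, and controls one phase per group. Consider a target set that prescribes the phases of $\lfloor L/\log K\rfloor$ REs. Two of these REs in the same group conflict with probability $1-1/K$, so the birthday effect forces $k=\Omega(L^2)$. The copy nodes repair such conflicts locally.

### B. Analysis of the Codebook

For a function $\phi$ on $\mathbb G^I$ and $S\subseteq I$, let $\phi_S$ be its conditional expectation given the coordinates in $S$. Put $r_0=1/(4\log K)$.

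**Proposition 2.** Let $0<r\le r_0$ and $r'=\frac r2(1+r)K^r$. For $\phi\ge0$ and a uniformly random $S\subseteq I$,

$$\mathbb E_S\|\phi_S\|_{1+r}^{1+r}\le\|\phi\|_{1+r'}^{1+r}.$$

*Proof:* Note that $r'\le r$. First let $|I|=1$ and normalize $\mathbb E\phi=1$, so that $0\le\phi\le K$. Let $\psi_r(z)=z^{1+r}-1-(1+r)(z-1)$. Both $\psi_r$ and $\psi_{r'}$ vanish at $1$ together with their derivatives. On $(0,K]$,

$$\frac{\psi_r''(z)}{\psi_{r'}''(z)}=\frac{r(1+r)}{r'(1+r')}z^{r-r'}\le2 .$$

Hence $\psi_r\le2\psi_{r'}$ on $[0,K]$. Taking expectations gives

$$\tfrac12\mathbb E\phi^{1+r}+\tfrac12\le\mathbb E\phi^{1+r'}\le\|\phi\|_{1+r'}^{1+r},$$

where the last step uses $\mathbb E\phi^{1+r'}\ge1$. This is the claim for one coordinate.

In general, view $\phi_S(x)$ as a function of $(S,x_S)$. The map from $\phi$ to this function is a tensor power of the one-coordinate map, which we have shown to be a contraction from $L^{1+r'}$ to $L^{1+r}$. If $E_1,E_2$ are two such contractions, Minkowski's integral inequality gives

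$$\|E_1E_2\phi\|_{1+r}\le\big\|\|E_2\phi\|_{1+r';1}\big\|_{1+r;2}\le\big\|\|E_2\phi\|_{1+r;2}\big\|_{1+r';1}\le\|\phi\|_{1+r'},$$

where the last subscript indicates the factor integrated. Induction on $|I|$ completes the proof. ∎

Call a design $(\ell,\lambda)$-*good* if, for every $I$ and every $A\subseteq\mathbb G^I$ of density at least $2^{-\ell}$, its codebook misses $A$ with probability at most $2^{-\lambda}$. Copying turns an $(\ell,\lambda)$-good design into an $(\ell,2\lambda)$-good one. The key step is that splitting almost doubles $\ell$.

**Proposition 3.** There is a constant $c_1\ge1$ with the following property. If $\mathcal D$ is $(\ell,\lambda)$-good, $\lambda\ge1$, and $\epsilon=c_1\sqrt{\lambda/\ell}\le1/2$, then $\mathrm{Split}(\mathcal D)$ is $(2(1-\epsilon)\ell,\lambda-4)$-good.

*Proof:* Choose $c_0>0$ such that $r'(1+r)\le r/2+c_0r^2$ for $0<r\le r_0$, and set $c_1=\sqrt2(c_0r_0+1/r_0+3)$. Let $\ell'=2(1-\epsilon)\ell$, so that $\lambda\le\ell'\le2\ell$. Define

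$$r=r_0\sqrt{\lambda/\ell'},\qquad \kappa=\ell'/2+c_0\ell'r+\lambda/r,\qquad M=\lceil2^{\kappa+\lambda}\rceil .$$

These choices give

$$\log M+\lambda\le\kappa+2\lambda+1\le\ell'/2+c_1\sqrt{\lambda\ell}=\ell. \tag{1}$$

Let $A$ have density $\delta\ge2^{-\ell'}$, and put $\phi=\mathbf 1_A/\delta$.

*Step 1: Each half carries about half of the constraint.* For $x$ uniform on $A$, Proposition 2 gives

$$\mathbb E_{S,x}\,\phi_S(x)^r=\mathbb E_S\|\phi_S\|_{1+r}^{1+r}\le\delta^{-r'(1+r)}\le2^{\ell'(r/2+c_0r^2)}.$$

By Markov's inequality, $\mathbb P_{S,x}\{\phi_S(x)>2^\kappa\}\le2^{-\lambda}$, and likewise for $S^c$. Let

$$A_S=\{x\in A:\phi_S(x)\le2^\kappa,\ \phi_{S^c}(x)\le2^\kappa\}.$$

By Markov's inequality again, $A_S$ has density $\delta'\ge\delta/2$ except with probability $4\cdot2^{-\lambda}$ over $S$. Fix such an $S$.

*Step 2: A product of independent lists meets $A$.* Draw $M$ independent uniform points on each of $S$ and $S^c$. Let $Z$ count the pairs that lie in $A_S$, so that $\mathbb EZ=M^2\delta'$.

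The conditional probability of $A_S$ given either half has mean $\delta'$ and is at most $\delta2^\kappa$. Its second moment is thus at most $\delta2^\kappa\delta'$. Pairs that share no list entry are independent, so $\mathrm{Var}\,Z\le M^2\delta'+2M^3\delta2^\kappa\delta'$. Chebyshev's inequality yields

$$\mathbb P\{Z=0\}\le\frac{2^{\ell'+1}}{M^2}+\frac{4\cdot2^\kappa}{M}\le5\cdot2^{-\lambda}.$$

*Step 3: The lists can be replaced by $\mathcal D$.* For any fixed set $E$,

$$\mathbb P\{\mathcal D\text{ misses }E\}\le\mathbb P\{M\text{ uniform points miss }E\}+2^{-\lambda}. \tag{2}$$

Indeed, if $E$ has density at least $2^{-\lambda}/M$, then (1) bounds the left side by $2^{-\lambda}$. Otherwise the right side is at least $1$ by the union bound.

Given the codebook on one half, the product meets $A$ exactly when the codebook on the other half meets a fixed set. We can therefore apply (2) to the two halves in turn. The total probability of missing $A$ is at most $(4+5+2)2^{-\lambda}<2^{4-\lambda}$. ∎

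**Theorem 1 (Low-dimensional codebook).** The codebook $\mathcal C$ spans $O(L\log L)$ dimensions. For every $N$ and every $A\subseteq\mathbb G^N$ of density at least $2^{-L}$, it meets $A$ with probability at least $1-1/L$.

*Proof:* The dimension was bounded in Section IV-A. Set $\ell_0=\lceil(74c_1)^2\rceil$ and $q=2^{\ell_0+4}$. Then $\mathcal D_0$ is $(\ell_0,17)$-good, since $e^{-16}<2^{-17}$.

We track both parameters through the construction. Each split lowers $\lambda$ by $4$ and each copy doubles it, so $\mathcal D_i$ has $\lambda=16+2^i$. The final design has $\lambda\ge16+2^w-4m\ge m$.

Number the splits $k=0,\ldots,m-1$ in the order of construction, and let $\ell_k$ be the first parameter after $k$ splits. The input to split $k$ has $1\le\lambda\le17\cdot2^{k/2}$. As long as $\ell_k\ge2^{k-1}\ell_0$, the loss in Proposition 3 satisfies

$$\epsilon_k\le\frac{\sqrt{34}}{74}\,2^{-k/4}.$$

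These bounds sum to less than $1/2$. By induction, Proposition 3 applies at every split, and

$$\ell_k=2^k\ell_0\prod_{i<k}(1-\epsilon_i)\ge2^{k-1}\ell_0 .$$

In particular $\ell_m\ge L$, so the final design is $(L,m)$-good. ∎

### C. Analysis of the Probes

We use two standard facts.

**Fact 1** ([14, Sec. 9.1 and Thm. 10.21]). Let $P$ be a real function of independent uniform variables in $\mathbb G$ that is a sum of terms, each depending on at most $k$ variables. Then $\mathbb EP^4\le C^k(\mathbb EP^2)^2$, with $C=9$ for fair bits. By the Paley–Zygmund inequality, $\mathbb P\{|P|\ge\|P\|_2/2\}\ge C^{-k}/2$.

**Fact 2** ([15, Chs. 4 and 8]). Suppose that, for each $\beta$, $Q_v(\beta)$ is a polynomial of degree at most $d$ in $v\in\mathbb R^D$. The sets $\{\beta:Q_v(\beta)\ge0\}$ have Vapnik–Chervonenkis dimension $V=O(D\log(2d))$. With probability at least $1-\delta$, a list of $O(\epsilon^{-1}(V\log(2/\epsilon)+\log(1/\delta)))$ independent samples meets all such sets of probability at least $\epsilon$. With the same confidence, $O(\epsilon^{-2}(V+\log(1/\delta)))$ samples estimate all their probabilities within $\epsilon$.

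**Proposition 4.** Let $P_v(\beta)$ be a real polynomial of degree at most $k$ in the bits $\beta$ and at most $d$ in $v\in\mathbb R^D$. Draw $O_d(k9^kD)$ independent uniform strings $\beta^i$. With probability at least $1-2^{-D}$,

$$\|P_v\|_2\le2\max_i|P_v(\beta^i)|\quad\text{for all }v.$$

*Proof:* By Fact 1, each set $\{P_v^2\ge\|P_v\|_2^2/4\}$ has probability at least $9^{-k}/2$. Apply Fact 2 to $P_v^2-\tau$, with parameters $(v,\tau)$. ∎

**Proposition 5.** For every tree, the following holds with probability at least $1-1/L$ over the probes. Any two single-user channels $h,h'$ whose SNRs agree within $2\eta$ on the applied probes have SNRs that agree within $O(L^4\eta)$ on all of $\mathcal C$.

*Proof:* Write $\langle h,x\rangle=\sum_{n\ge1}h_nx_n$. For $x\in\mathbb C^N$, let

$$P(x)=|h_0+\langle h,x\rangle|^2-|h_0'+\langle h',x\rangle|^2 .$$

*Step 1: All two-color probes.* Fix a pair of colors. The coefficient of each word in a probe depends on at most $\log q+2$ bits. Hence $P$ is a sum of $O(L^2)$ terms, each depending on $O(1)$ bits. It is quadratic in $D=4(2qL+1)$ real parameters, namely the real and imaginary parts of $h_0,h_0'$ and of $\langle h,a\rangle,\langle h',a\rangle$ for the $2qL$ words $a$ of these colors.

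Apply Proposition 4 to every pair of colors. The total failure probability is at most $50m^22^{-L}\le1/L$. Outside this event, $\|P\|_2\le4\eta$ for every pair of colors. As $P$ has $O(L^2)$ nonzero Fourier coefficients, the Cauchy–Schwarz inequality gives

$$|P|=O(L\eta)\quad\text{on every possible two-color probe.} \tag{3}$$

*Step 2: Cross terms.* For a selection with words $a_1,\ldots,a_L$,

$$P\Big(\sum_ia_i\Big)=\Delta+2\sum_{i<i'}\Gamma(a_i,a_{i'}), \tag{4}$$

where

$$\Delta=P(0)+\sum_i\big(P(a_i)-P(0)\big),\qquad \Gamma(a,a')=\mathrm{Re}\big(\overline{\langle h,a\rangle}\langle h,a'\rangle-\overline{\langle h',a\rangle}\langle h',a'\rangle\big).$$

Any two words $a,a'$ of a selection also occur together in a two-color selection. This is clear if their colors agree. Otherwise, their last common ancestor is a split node, so their colors first differ at two distinct copy nodes below it. Those nodes can be set independently.

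Take the alternating sum of $P$ over the four ways of multiplying $a$ and $a'$ by $1$ or $\zeta$ in that two-color selection. The result is $2|\zeta-1|^2\Gamma(a,a')$, so (3) gives $|\Gamma(a,a')|=O(L\eta)$.

By (3) and (4), there is $\eta'=O(L^3\eta)$ such that $|P-\Delta|\le\eta'$ on every selection and $|\Delta|\le\eta'$ on every two-color selection.

*Step 3: Additive terms.* Consider two partial selections below a copy node, each using a single color. Suppose first that they pass through different children of the node. Completing both identically outside the node, with one of their two colors, produces two-color selections. Their contributions to $\Delta$ therefore differ by at most $2\eta'$. If they pass through the same child, comparison with a third partial selection gives the bound $4\eta'$.

Now take any selection and process its copy nodes from the bottom level upward. At each node, replace the part below it by one that takes branch $0$ at this node and at all lower copy nodes. The part being replaced has a single color, because the lower nodes have already been processed. Each step thus changes $\Delta$ by at most $4\eta'$.

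There are fewer than $L$ steps, since each retained copy node has its own child among the $L-1$ retained split nodes. The final selection has a single color. Hence the original selection has $|\Delta|\le(4L+1)\eta'$, and $|P|=O(L^4\eta)$. ∎

### D. Performance Guarantee

**Theorem 2 (Arbitrary channels and objectives).** Let $L$ be a power of two with $L\ge\max\{\log(1/p),2^{16}\}$. Tree sampling uses $O(L\log^2L)$ nonadaptive samples. For every $N$, $U$, $h$, and $F$, the following hold with probability at least $1-2/L$:

1. If $\eta=0$, then $f(\hat x)\ge f_p$.
2. If $F$ is $1$-Lipschitz in the maximum norm, then $f(\hat x)\ge f_p-O(L^4\eta)$.

*Proof:* By Theorem 1, the codebook meets $\{x:f(x)\ge f_p\}$ except with probability $1/L$. The event in Proposition 5 covers all pairs of channels, and hence all users at once. On that event, the fitted and true SNRs differ by $O(L^4\eta)$ throughout $\mathcal C$. Both claims follow from the maximization in Step 4 of Algorithm 1. ∎

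**Corollary 1 (Comparison with adaptive methods).** Consider any symmetric method that uses $J$ feedback bits, such as gradient sampling with quantized rewards and any learning rates. Let $L$ be the least power of two with $L\ge\max\{2J,2^{16}\}$. For every channel and objective, tree sampling with $O(L\log^2L)$ exact samples achieves at least as high a value with probability at least $1-3/L$.

*Proof:* Take $p=2^{-L}$. By Proposition 1, the other method exceeds $f_p$ with probability at most $2^{-L/2}\le1/L$. Now apply Theorem 2. ∎

**Remark 2.** Tree sampling also works with quantized reports. All three objectives in [1] are $1$-Lipschitz. If the SNRs lie in a known range $[0,\Lambda]$, then $O(\log(L/\epsilon))$ bits per report give $f(\hat x)\ge f_p-\epsilon\Lambda$. The total of $O(L\log^2L\log(L/\epsilon))$ bits per user matches Proposition 1 up to logarithmic factors.

## V. Performance in Specific Tasks

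Throughout this section $\eta=0$. *Rayleigh fading* means $U=1$, $h_0=0$, and independent $h_n\sim\mathcal{CN}(0,1)$, so that a fixed configuration has mean SNR equal to $N$. Probabilities under this model include the channel.

### A. SNR Enhancement

Infinite precision does not remove the need for $\Omega(L)$ samples.

**Proposition 6.** Let $f=\mathrm{SNR}$ under Rayleigh fading, and fix $p,T$ with $T+1<\frac12\ln(1/p)$. For all large $N$, every adaptive method with $T$ samples reaches $f_p$ with probability less than $1/2$, even if it observes the complex values $g(x^t)$.

*Proof:* Put $x^{T+1}=\hat x$. Gram–Schmidt gives orthonormal vectors $e_1,\ldots,e_{T+1}$ with $x^t\in\mathrm{span}(e_1,\ldots,e_t)$, each chosen before the corresponding observation. If $x^t$ is already in the earlier span, choose any new orthogonal direction. Given the earlier coefficients, $\langle h,e_t\rangle$ is $\mathcal{CN}(0,1)$. Therefore

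$$\mathbb E\,\mathrm{SNR}(\hat x)\le N\sum_t\mathbb E|\langle h,e_t\rangle|^2=N(T+1).$$

Almost surely, $\sum|h_n|^2/N\to1$, $\sum h_n^2/N\to0$, and $\max|h_n|^2/N\to0$. Given $h$, the central limit theorem then shows that $g(X)/\sqrt N$ converges to $\mathcal{CN}(0,1)$. Thus $f_p/N\to\ln(1/p)$, and Markov's inequality proves the claim. ∎

### B. SNR Reduction

In the field tests of [1], the SNR reduction achieved by CSM improved little with $T$. Under Rayleigh fading with $T\le cN$, slow improvement is unavoidable for every way of processing uniform samples.

**Theorem 3.** Under Rayleigh fading and for $C\le T\le cN$, each statement below holds with probability at least $3/4$.

1. Tree sampling with at most $T$ samples achieves $\mathrm{SNR}(\hat x)\le N2^{-cT/\log^2T}$.
2. Any given rule based on $T$ independent uniform samples has $\mathrm{SNR}(\hat x)\ge cN/(T\sqrt{\log T})$, even if it observes the complex values $g(x^t)$.

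*Proof of part 1:* Take the largest admissible $L$ within the budget, so that $cT/\log^2T\le L\le N/256$. Let $\epsilon=4\cdot2^{-L}$, and let $\delta$ be the density of $\{x:\mathrm{SNR}(x)\le\epsilon N\}$. Then $\mathbb E\delta=1-e^{-\epsilon}$.

For independent uniform $x,x'$, let $r=N^{-1}\sum_nx_n\overline{x_n'}$. We have $\mathbb E|r|^2=1/N$, and Hoeffding's inequality gives $\mathbb P\{|r|^2>1/2\}\le4e^{-N/8}$. The joint density of $(g(x),g(x'))/\sqrt N$ is at most $1/(\pi^2(1-|r|^2))$. Hence

$$\mathbb E\delta^2\le\epsilon^2(1+2/N)+4e^{-N/8}.$$

By Chebyshev's inequality, $\delta\ge2^{-L}$ with probability $1-O(\epsilon+1/N)$. Theorem 2 with $f=-\mathrm{SNR}$ now gives the claim.

*Proof of part 2:* Let $\Xi$ be the $T\times N$ matrix with rows $x^t$ and columns $\xi_n$. Let $W$ be its complex row span, and put $Q_v(\xi)=|v^\top\xi|^2-1$. Since $T\le cN$, with probability at least $0.95$ both of the following hold for all $v\in\mathbb C^T$:

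- (a) $cN\|v\|^2\le\|\Xi^\top v\|^2\le CN\|v\|^2$.
- (b) At least $cN$ columns satisfy $|Q_v(\xi_n)|\ge\|Q_v\|_2/2$.

Property (a) is the singular-value bound for matrices with independent isotropic subgaussian rows [16, Thm. 4.6.1], applied to the real form of $\Xi^\top$. Property (b) follows from Facts 1 and 2. Fix such a matrix $\Xi$.

*Step 1: A configuration near $W$ is near a rotated sample.* This is a version of the Friedgut–Kalai–Naor argument [17]. For $x\in\mathbb G^N$, let $\rho=\mathrm{dist}(x,W)^2/N$. We claim that

$$x\text{ differs from some }\zeta^kx^t\text{ in at most }C\rho N\text{ entries.} \tag{5}$$

We may assume that $\rho$ is below a small constant. Let $z=\Xi^\top v$ be the projection of $x$ on $W$. Then $\|v\|\le C$ by (a), and $v$ is real if $K=2$. Orthogonality of characters gives

$$\sigma^2:=\|Q_v\|_2^2=(\|v\|^2-1)^2+\gamma\sum_{t\ne t'}|v_t|^2|v_{t'}|^2, \tag{6}$$

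where $\gamma=2$ if $K=2$ and $\gamma=1$ otherwise. In particular, $\sigma\le C$. Each column in (b) has

$$|x_n-z_n|\ge\big||z_n|-1\big|\ge\min\{1,\sigma/6\}\ge c\sigma,$$

so $\sigma^2\le C\rho$.

Let $v_t$ have the largest modulus. By (6), $\|v\|^2\ge1/2$ and $\sum_{t'\ne t}|v_{t'}|^2\le2\sigma^2$. Then (a) gives $\|x-v_tx^t\|^2\le C\rho N$. Let $\zeta^k$ be a point of $\mathbb G$ nearest to $v_t$. Every other point of $\mathbb G$ is at distance at least $|\zeta-1|/2$ from $v_t$, which proves (5).

*Step 2: The posterior distribution.* Given the observations, $h$ has mean $\hat h=\Xi^*(\Xi\Xi^*)^{-1}\Xi h$, and

$$g(\hat x)\sim\mathcal{CN}\big(\langle\hat h,\hat x\rangle,\rho N\big),$$

where $\rho$ now refers to $\hat x$. Moreover, $\langle\hat h,x^t\rangle=g(x^t)$.

Given $\Xi$ alone, each $\hat h_n$ is a centered Gaussian of variance at most $CT/N$, by (a). For $\tau=C'\sqrt{T\log T/N}$ with $C'$ large, integrating the Gaussian tail gives $\mathbb E\sum_n(|\hat h_n|-\tau)_+\le10^{-3}\sqrt{N/T}$. Markov's inequality and a union bound show that, with probability at least $0.91$,

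$$\sum_n(|\hat h_n|-\tau)_+\le0.02\sqrt{N/T},\qquad \min_t|g(x^t)|\ge0.2\sqrt{N/T}. \tag{7}$$

Assume (7), and let $\epsilon=\epsilon_0/(T\sqrt{\log T})$ for a small constant $\epsilon_0$. If $\rho\ge\epsilon$, the Gaussian density bound gives $|g(\hat x)|^2\ge0.05\epsilon N$ with conditional probability at least $0.95$. If $\rho<\epsilon$, then (5) and (7) give

$$|\langle\hat h,\hat x\rangle|\ge0.2\sqrt{N/T}-2\big(C\epsilon N\tau+0.02\sqrt{N/T}\big)\ge0.1\sqrt{N/T}.$$

The posterior variance is at most $\epsilon_0N/T$, so $|g(\hat x)|\ge0.05\sqrt{N/T}$ with conditional probability at least $0.95$. The total failure probability is less than $1/4$. ∎

### C. Scalar Rewards and Max-Min Fairness

Theorem 2 covers max-min fairness when each user reports its SNR. We now assume that the controller sees only $f(x^t)$, as in the multi-user experiment of [1]. Let $L$ be as in Theorem 2. Constants in this subsection may also depend on $U$ and $d$.

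**Theorem 4.** Suppose that $f=R_1(g)/R_2(g)$, where $R_1$ and $R_2>0$ are unknown real polynomials of degree at most $d\ge1$ in the real and imaginary parts of $g=(g_1,\ldots,g_U)$. Then $O(L(\log L)^{8d})$ nonadaptive scalar rewards suffice to reach $f_p$ with probability at least $1-2/L$.

*Proof:* Sample selections using one fair bit per copy node and $\log q$ bits per leaf. For two hypotheses $(h,R_1,R_2)$ and $(h',R_1',R_2')$, consider

$$R_1(g)R_2'(g')-R_1'(g')R_2(g).$$

This has degree at most $k=2d(w+\log q)$ in the bits. It has degree at most $2d+2$ in $D=\Theta(L\log L)$ real parameters, which describe the coefficients, the direct channels, and the channel values of the words.

Since $k9^kD=O(L(\log L)^{8d})$, Proposition 4 shows that, with probability at least $1-1/L$, all hypotheses consistent with the rewards agree on $\mathcal C$. Maximize any one of them over $\mathcal C$ and apply Theorem 1. ∎

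After exponentiating the reward, this covers the sum rate under interference with fixed precoders, and the multi-antenna rate $\log\det(I+GG^*)$. In both cases $U$ counts the scalar links. The worst-user SNR behaves differently.

**Theorem 5.** Let $f=\min_u\mathrm{SNR}_u$ with $U\ge2$. Then $O((L\log L)^{2U})$ adaptive scalar rewards suffice to reach $f_p$ with probability at least $1-1/L$. Conversely, there are instances with arbitrarily small $p$ on which success probability $1/2$ requires $\Omega((\log(1/p))^{\lfloor U/2\rfloor})$ scalar rewards.

*Proof:* For the upper bound we use optimism and a dimension count, in the spirit of [18]. Let $V_t(x)\in[0,\infty]$ be the supremum of the objective at $x$ over all channels consistent with the earlier rewards. Apply a maximizer $x^t$ of $V_t$ over $\mathcal C$, and observe $y^t$. If $y^t=V_t(x^t)$, then $x^t$ is optimal in $\mathcal C$, and we stop.

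Otherwise, some consistent channel gives every user an SNR above $y^t$ at $x^t$. For that channel, form

$$P_t(x,y)=\prod_u(\mathrm{SNR}_u(x)-y).$$

This polynomial vanishes at every earlier pair $(x^i,y^i)$ but not at $(x^t,y^t)$. The polynomials $P_t$ are therefore linearly independent on $\mathrm{span}(\mathcal C)\times\mathbb R$. They have degree at most $2U$ in $O(L\log L)$ real variables, which bounds the number of rounds. Theorem 1 completes the upper bound.

For the lower bound, let $k=\lfloor U/2\rfloor$, and divide $N=kM$ REs into groups $I_1,\ldots,I_k$ of size $M\ge2$. Take $p=K^{-N}$. Give group $i$ a *guard* user with $g=H+\sum_{n\in I_i}x_n$. Let $\tau$ be the largest guard SNR attainable when at least two entries in the group differ from $1$. For large $H>0$, setting one entry to $\zeta$ and the rest to $1$ gives a guard SNR above $\tau$.

Give group $i$ a second user with $g=1+\sqrt\tau-x_{n_i}$, where the secret indices $n_i\in I_i$ are independent and uniform. Its SNR equals $\tau$ if $x_{n_i}=1$ and exceeds $\tau$ otherwise. If $U$ is odd, duplicate one user. The optimum $f_p$ exceeds $\tau$.

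If some guard SNR is at most $\tau$, the reward is the smallest guard SNR, which does not depend on the secret. Otherwise each group has at most one entry different from $1$, and the reward is $\tau$ unless these entries are exactly $n_1,\ldots,n_k$. Each sample thus tests at most one of $M^k$ possibilities, and the success probability is at most $(T+1)/M^k$. Since $\log(1/p)=kM\log K$, the claim follows. ∎

## VI. Conclusion

The training cost of blind beamforming is determined, up to logarithmic factors, by the logarithm of the rarity of the target. One nonadaptive scheme attains this cost for all channels and all functions of the reported SNRs. Uniform exploration can be exponentially worse. For max-min fairness, reporting only the worst user's SNR can raise the cost by a power that grows with the number of users.

These results concern the number of samples over static channels. The constant $q$ in our proof is very large, the offline fitting and search are not claimed to be efficient, and we report no field tests. It remains open whether the factor $\log^2L$ can be removed, and for which objectives the same guarantee is attainable in polynomial time.
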